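# Batch Size and Number of State Variables for Newton-Like Local Convergence of Coupled PCA Learning Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled learning rules for principal component analysis (PCA) approximate an inverse Jacobian. Their speed is nearly the same in all directions only if the principal eigenvalue dominates. We ask whether this restriction can be removed by a rule which has $N$ real state variables and applies a general nonlinear function to $B$ independent samples per step. All results concern the linearized averaged equations at a stationary point which depends continuously on the data distribution.

Let the data have dimension $n$ and a relative eigengap above $\delta$. If $N\le (n-2)^2/(64B^2)$, the eigenvalues of the Jacobian cannot be confined, for all such data, to a disc around $-1$ of radius less than $[(1-\sqrt\delta)/(1+\sqrt\delta)]^B$. This radius is attained with $2n+2$ variables. Exactly equal speed requires $N>(n-2)^2/(16B^2)$, even on an arbitrarily small open set of covariance matrices.

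Conversely, we construct rules with exactly equal speed. They use $O(n+n^2/\log(B+1))$ variables for every positive gap, and $O(n+n^2/B)$ variables for almost all covariance matrices. The required number is therefore of order $n^2$ for every fixed batch size. Its exact dependence on $B$ remains open.

## 1 Introduction

Coupled learning rules estimate an eigenvector together with its eigenvalue and use the second estimate to set the speed of the first. They were introduced for PCA by Möller and Könies (2004) and for the singular value decomposition (SVD) by Kaiser et al. (2010). Möller (2020) derives them, for different constraints $c(w)=0$, by applying Newton's zero-finding method to
$$Cw-\lambda w=0,\qquad c(w)=0,\tag{1}$$
where $C$ is the $n\times n$ covariance matrix. Möller (2022) gives a Lagrange-Newton version.

The exact Newton flow has the Jacobian $-I$ at the solution. To obtain a rule which can be driven by single samples, the inverse Jacobian of (1) is approximated under the assumption $\lambda_1\gg\lambda_j$ for $j\ge2$. The Jacobian of the resulting PCA rules has the eigenvalues $-1$ and $-(1-\lambda_j/\lambda_1)$. A slow direction thus returns when the eigengap is small.

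There are two natural ways to improve the approximation. More estimates can be coupled to the rule. Alternatively, each update can use a batch of $B$ samples, which gives unbiased estimates of all polynomials of degree at most $B$ in the entries of $C$. The lower bounds known to us do not cover this combination:

1. Bounds on the roots of linearized methods are given by Sarlette (2015), Arjevani et al. (2016), Muehlebach and Jordan (2020), Ugrinovskii et al. (2023), and Wu et al. (2024). These treat methods with prescribed coefficient structures, rather than a general nonlinear state which can collect information about the matrix.
2. Query bounds (Simchowitz et al., 2018; Dereziński et al., 2026) allow general algorithms, but access to the matrix is restricted to matrix-vector products. Batches give a different kind of access. For two samples, $(x_1^Tx_2)^2$ has the mean $\operatorname{tr}C^2$, which fewer than $n$ such products do not determine.
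3. Memory bounds for regression and streaming PCA (Sharan et al., 2019; Price and Xun, 2024) count bits. They do not constrain the Jacobian of a differential equation with real variables.

In this paper we determine the best possible local speed of all rules with $NB^2\le(n-2)^2/64$ whose stationary point depends continuously on the data (Theorems 1 and 3). Chebyshev preconditioning with momentum is optimal in this range, so traces, minors, and other polynomial statistics of the batch give no further gain. We prove a similar bound on $NB^2$ for exactly equal speed on any open set of covariance matrices (Theorem 2). We then show that, with larger states, batches do replace state variables (Theorem 4).

The main tool is a Borsuk-Ulam argument for a cyclic group of prime order greater than $2B$. It produces a closed curve of data distributions which share one stationary point, although the eigengap closes at a nearby complex point of this curve.

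## 2 Mini-Batch Framework

Let $n\ge3$. Data distributions $P$ on $\mathbb R^n$ have zero mean and compact support. A *rule with $N$ variables and batch size $B$* consists of

- an open state space $Z\subset\mathbb R^N$;
- an update $g(z;x_1,\dots,x_B)\in\mathbb R^N$, continuous together with its $z$-derivative;
- a continuously differentiable vector estimate $\hat w(z)\in\mathbb R^n$.

Its averaged equation is
$$\dot z=F(z,P)=\mathbb E\,g(z;x_1,\dots,x_B),\tag{2}$$
where the samples are drawn independently from $P$. Learning rates, including state-dependent factors such as $\lambda^{-1}$, are part of $g$.

Let $\mathcal U$ be an open set of positive definite matrices with a simple largest eigenvalue. The rule *solves* $\mathcal U$ if each $P$ with covariance in $\mathcal U$ has a stationary point $z^*(P)$ with three properties:

- The estimate $\hat w(z^*(P))$ is a principal eigenvector, of any nonzero length.
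- The Jacobian $J(P)=\partial_zF(z^*(P),P)$ is invertible.
- The map $P\mapsto z^*(P)$ is continuous under weak convergence with uniformly bounded supports.

The *deviation* from Newton's method on $\mathcal U$ is
$$\Delta=\sup_P\ \max\{|s+1|:\ s\text{ is an eigenvalue of }J(P)\}.$$
This is also the worst local convergence factor of the averaged step $z\leftarrow z+F(z,P)$. The rule has *equal speed* if $\Delta=0$.

Fix a unit vector $e$. For $0\le\delta<1$, let $\mathcal U_\delta$ contain the positive definite matrices with $\lambda_2<(1-\delta)\lambda_1$ whose principal eigenvector is not orthogonal to $e$. The last condition allows a continuous choice of sign. We write
$$\rho=\frac{1-\sqrt\delta}{1+\sqrt\delta},\qquad k=\Big\lfloor\frac{n-1}{2}\Big\rfloor\ge\frac{n-2}2 .$$

If a family $P_\tau$ depends affinely on a parameter vector $\tau$, then $F(z,P_\tau)$ is a polynomial of degree at most $B$ in $\tau$. The following lemma links such polynomials to the eigengap.

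**Lemma 1.** *Suppose the rule solves $\mathcal U$. Let $P_\tau$ be an affine family whose covariances $C_\tau\in\mathcal U$ share the principal eigenpair $(u,\lambda)$, with $\|u\|=1$. Let $z_0$ be the stationary point of one member. Put*
$$L(\tau)=(\lambda I-C_\tau)|_{u^\perp},\qquad J(\tau)=\partial_zF(z_0,P_\tau).$$
*Then there is a polynomial matrix $Q(\tau)$ such that*
$$L(\tau)\,Q(\tau)=\det J(\tau)\cdot I\quad\text{whenever }z^*(P_\tau)=z_0.\tag{3}$$

*Proof.* For $v\perp u$, let $P^v$ be uniform on $\pm(u+v)$. Define the vector
$$b_v(\tau)=\frac{d}{d\varepsilon}F\big(z_0,(1-\varepsilon)P_\tau+\varepsilon P^v\big)\Big|_{\varepsilon=0},$$
which is polynomial in $\tau$.

Suppose $z^*(P_\tau)=z_0$. For small $\varepsilon\ge0$, the covariance of the mixture lies in $\mathcal U$. By continuity and the implicit function theorem, its stationary point has the derivative $-J(\tau)^{-1}b_v(\tau)$ at $\varepsilon=0$.

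Write the principal eigenvector of the mixture as $u+y(\varepsilon)$ with $y\perp u$. Differentiating the eigen equation and projecting onto $u^\perp$ gives $L(\tau)y'(0)=v$.

Let $R$ be the derivative of $\hat w/(u^T\hat w)-u$ at $z_0$. It does not depend on $\tau$, and the chain rule yields
$$v=-L(\tau)RJ(\tau)^{-1}b_v(\tau).$$
Hence $Q(\tau)v=-R\,\operatorname{adj}J(\tau)\,b_v(\tau)$, with $v$ running through a basis of $u^\perp$, defines the required matrix. ∎

Two further lemmas are proved in Appendices A and B.

**Lemma 2.** *Let $p$ be prime and $\omega=e^{2\pi i/p}$. Let $T$ be an orthogonal map of $\mathbb R^d$ with $T^p=I$ and no nonzero fixed vector. Let $\Psi$ be a continuous map from the non-nilpotent complex $k\times k$ matrices to $\mathbb R^d$ with $\Psi(\omega X)=T\Psi(X)$. If $d<k^2/(p-1)$, then $\Psi$ has a zero.*

**Lemma 3.** *Let $J(\zeta)=\sum_{j=-B}^BJ_j\zeta^j$ be singular at a point of modulus $1/r>1$. If all eigenvalues for $|\zeta|=1$ satisfy $|s+1|\le\Delta$, then $\Delta\ge r^B$. If these eigenvalues are also real, then $\Delta\ge2/(r^B+r^{-B})$.*

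The derivation of the speed bound has five steps:

1. Assign a data distribution to each complex matrix $X$ of norm less than one, such that rotating the phase of $X$ gives an affine family.
2. Transform non-nilpotent matrices into such matrices with a spectral radius close to one.
3. Use Lemma 2 to find more than $2B$ phases with the same stationary point.
4. Conclude that all phases have this stationary point.
5. Continue to complex phases and apply Lemmas 1 and 3.

## 3 PCA

### 3.1 Lower Bound on the Deviation

**Theorem 1.** *Let $0<\delta<1$. If a rule with batch size $B$ and $N\le(n-2)^2/(64B^2)$ variables solves $\mathcal U_\delta$, then*
$$\Delta\ge\rho^B.$$
*If all its Jacobians $J(P)$ have real eigenvalues, then*
$$\Delta\ge\frac{2}{\rho^B+\rho^{-B}}.$$

*Proof.* **Step 1.** Identify a $2k$-dimensional subspace of $e^\perp$ with $\mathbb C^k$. Hermitian $k\times k$ matrices then act on it as real symmetric matrices, with each eigenvalue occurring twice.

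For a complex matrix with spectral norm $\|X\|<1$, the operator Poisson kernel is
$$\mathcal K(X)=I+\sum_{j\ge1}\big(X^j+X^{*j}\big)=(I-X^*)^{-1}(I-X^*X)(I-X)^{-1}.$$
It is positive definite. Let $S(X)$ be the block-diagonal covariance matrix which equals $1$ on $e$, equals
$$(1+\rho)^{-2}\big[2\rho\,\mathcal K(X)+\rho^2(I-X^*X)\big]$$
on $\mathbb C^k$, and equals $(1-\delta)/2$ on the remaining direction, if there is one.

For a covariance matrix $S$, let $D[S]$ be uniform on the columns of $\pm\sqrt n\,S^{1/2}$. This distribution has covariance $S$. Define the mixture
$$P[X]=\frac1{2\pi}\int_0^{2\pi}(1+\cos\theta)\,D\big[S(e^{-i\theta}X)\big]\,d\theta.$$
It depends continuously on $X$. A change of variable gives
$$P[e^{i\varphi}X]=\frac1{2\pi}\int_0^{2\pi}\big(1+\cos(\theta+\varphi)\big)\,D\big[S(e^{-i\theta}X)\big]\,d\theta,\tag{4}$$
which is affine in $\tau=(\cos\varphi,\sin\varphi)$.

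The weighted average of $\mathcal K(e^{-i\theta}X)$ is $I+(X+X^*)/2$. On $\mathbb C^k$, the covariance of $P[X]$ is therefore
$$I-(1+\rho)^{-2}(I-\rho X)^*(I-\rho X).\tag{5}$$
The singular values of $I-\rho X$ lie strictly between $1-\rho$ and $1+\rho$, and $(1-\rho)^2/(1+\rho)^2=\delta$. Thus the eigenvalues of (5) lie in $(0,1-\delta)$. The covariance of $P[X]$ belongs to $\mathcal U_\delta$ and has the principal eigenpair $(e,1)$.

**Step 2.** Fix $0<\eta<1$. Scale a non-nilpotent matrix $X$ by a positive factor to a matrix $\tilde X$ of spectral radius $\eta$. Following the classical construction of Rota (1960), put
$$W=\sum_{j\ge0}\tilde X^{*j}\tilde X^j,\qquad \Theta(X)=W^{1/2}\tilde XW^{-1/2}.$$
From $\tilde X^*W\tilde X=W-I$ we obtain $\|\Theta(X)\|<1$. The spectral radius of $\Theta(X)$ is $\eta$. The map $\Theta$ is continuous and satisfies $\Theta(\zeta X)=\zeta\Theta(X)$ for $|\zeta|=1$.

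**Step 3.** By Bertrand's postulate there is a prime $p$ with $2B<p<4B$. Form the tuple
$$\big(z^*(P[\omega^j\Theta(X)])\big)_{j=0,\dots,p-1}$$
and subtract the mean of its $p$ entries from each entry. This defines a continuous map $\Psi$ into a space of dimension $N(p-1)$.

Multiplying $X$ by $\omega$ shifts the tuple cyclically, and the shift fixes no nonzero tuple of mean zero. Moreover,
$$N\le \frac{k^2}{16B^2}<\frac{k^2}{(p-1)^2}.$$
Lemma 2 provides a zero of $\Psi$. Let $Y$ be its image under $\Theta$. The $p$ distributions $P[\omega^jY]$ have a common stationary point $z_0$.

**Step 4.** By (4), $F(z_0,P[e^{i\varphi}Y])$ is a trigonometric polynomial of degree at most $B$. It has $p>2B$ zeros, so it vanishes identically.

The set of phases with $z^*(P[e^{i\varphi}Y])=z_0$ is nonempty and closed. It is also open. Near such a phase, the implicit function theorem allows only one stationary point close to $z_0$, and both $z_0$ and $z^*$ are such points. The set is therefore the whole circle.

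**Step 5.** Put $\zeta=e^{i\varphi}$. The matrices $L$, $Q$, and $J$ of Lemma 1 are Laurent polynomials in $\zeta$, and the exponents in $J$ lie between $-B$ and $B$. Identity (3) holds on the unit circle and hence for all $\zeta\ne0$. The same argument, applied to (5), shows that
$$\det L(\zeta)=\text{const}\cdot\big[\det(I-\rho\zeta^{-1}Y^*)\,\det(I-\rho\zeta Y)\big]^2.$$

Let $\mu$ be an eigenvalue of $Y$ with $|\mu|=\eta$. Then $L$ is singular at $\zeta_0=1/(\rho\mu)$, and (3) forces $\det J(\zeta_0)=0$. We apply Lemma 3 with $r=\rho\eta$ and let $\eta\to1$. ∎

The theorem also excludes speeds which are only approximately equal, if the tolerance is independent of the gap.

**Corollary.** *Suppose a rule solves $\mathcal U_0$ and the eigenvalues of all $J(P)$ lie in one compact subset of the open left half-plane. Then $N>(n-2)^2/(64B^2)$.*

*Proof.* After multiplying $g$ by a sufficiently small positive constant, we have $\Delta<1$ on $\mathcal U_0$. The same bound holds on every $\mathcal U_\delta$, whereas $\rho^B\to1$ for $\delta\to0$. ∎

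### 3.2 Lower Bound for Equal Speed on an Open Set

The corollary uses data with arbitrarily small gaps. For exactly equal speed, any open set of covariance matrices suffices.

**Theorem 2.** *Suppose a rule solves a nonempty open set $\mathcal U$ and $\det J(P)$ is constant there. Then $N>(n-2)^2/(16B^2)$. In particular, this holds for every rule with equal speed on $\mathcal U$.*

*Proof.* Take $C_0\in\mathcal U$ with the principal eigenpair $(u,\lambda)$. Since $C_0$ is positive definite, we can write $C_0=\sum_{\nu=1}^Ma_\nu a_\nu^T$ with outer products which span all symmetric matrices. To see this, subtract a small multiple of a spanning set and decompose the remainder.

For symmetric $\tau$ with $\tau u=0$, choose linear functions $\gamma_\nu$ with $\sum_\nu\gamma_\nu(\tau)a_\nu a_\nu^T=-\tau$. Place the mass $(1+\gamma_\nu(\tau))/(4M)$ on each of $\pm\sqrt{2M}\,a_\nu$ and the remaining mass on $0$. For small $\tau$, this is an affine family of distributions $P_\tau$ with covariance $C_0-\tau$ and principal eigenpair $(u,\lambda)$.

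The map $\tau\mapsto z^*(P_\tau)$ is continuously differentiable, with derivative $-J^{-1}\partial_\tau F$. Move the origin to a point where the rank $N'\le N$ of this derivative is maximal, and let $z_0$ be the stationary point there. We then have $L(\tau)=L_0+\tau$ with $L_0$ positive definite.

By the rank theorem, the set $\mathcal M=\{\tau:z^*(P_\tau)=z_0\}$ is, near $0$, a manifold of codimension $N'$. Choose $N'$ components $f_i(\tau)$ of $F(z_0,P_\tau)$ with independent gradients at $0$. Their real zero set is a manifold of the same dimension which contains $\mathcal M$. The two sets therefore coincide near $0$.

Near $0$, the complex zero set of the $f_i$ is the graph of a holomorphic function which is real for real arguments. Every polynomial which vanishes on $\mathcal M$ thus vanishes on this graph. By Lemma 1,
$$(L_0+\tau)\,Q(\tau)=d_0I\tag{6}$$
holds on the graph, where $d_0\neq0$ is the constant determinant.

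Split the $f_i$ into their homogeneous parts of degrees $1,\dots,B$. This gives at most $NB$ forms. If all of them vanish at a complex symmetric $\tau$, the $f_i$ vanish on the line $t\tau$. Equation (6) then holds on this line for small $t$, and hence for all $t\in\mathbb C$. So $L_0+t\tau$ is never singular, which means that $L_0^{-1}\tau$ is nilpotent.

All nondegenerate complex symmetric matrices of a given size are congruent. We can therefore choose an invertible $\Gamma$ and define $\tau(X)$, for complex $k\times k$ matrices $X$, by
$$L_0=\Gamma^T\left[\begin{pmatrix}0&I_k\\I_k&0\end{pmatrix}\oplus1\right]\Gamma,\qquad
\tau(X)=\Gamma^T\left[\begin{pmatrix}0&X\\X^T&0\end{pmatrix}\oplus0\right]\Gamma.$$
The last summand is omitted if $n-1=2k$. The nonzero eigenvalues of $L_0^{-1}\tau(X)$ are those of $X$. Thus the forms, evaluated at $\tau(X)$, have no common zero with non-nilpotent $X$.

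Choose a prime $p$ with $B<p\le2B$. Under $X\mapsto\omega X$, a form of degree $j\in\{1,\dots,B\}$ is multiplied by $\omega^j\ne1$. Lemma 2 gives $2NB\ge k^2/(p-1)>k^2/(2B)$, which proves the claim. ∎

### 3.3 Coupled Rules with a Polynomial Inverse

All constructions below use one template. It covers the Euclidean constraint $c(w)=\frac12(w^Tw-1)$, where we choose the sign with $e^Tw>0$. It also covers the constant-sum constraint $c(w)=\mathbf 1^Tw-1$, where we take $e=\mathbf 1/\sqrt n$.

Let $G$ be a matrix which is smooth in the state and polynomial in $C$. Define
$$\dot\lambda=\frac{w^TCw}{w^Tw}-\lambda,\qquad
\dot w=y-w\,\frac{c(w)+\nabla c^Ty}{\nabla c^Tw},\qquad
y=G\Big(Cw-\frac{w^TCw}{w^Tw}\,w\Big).\tag{7}$$
For $G=\lambda^{-1}I$, these equations agree on the constraint surface with the PCA rules derived by Möller (2020).

The right-hand side has degree at most $\deg G+1$ in $C$. Any system of degree at most $B$ has an online form with batch size $B$: in each monomial, replace the $j$-th factor taken from $C$ by the corresponding entry of $x_jx_j^T$.

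At the principal eigenpair, both $c(w)$ and the bracket in $y$ vanish. Derivatives of $G$ therefore do not enter the Jacobian, even if $G$ depends on further state variables. With $\Pi=w\nabla c^T/(\nabla c^Tw)$, linearization gives
$$d\dot\lambda=-d\lambda,\qquad d\dot w=-\big[\Pi+(I-\Pi)\,G\,(\lambda_1I-C)\big]\,dw.\tag{8}$$
The matrix in brackets maps $w$ to itself and acts as $G(\lambda_1I-C)$ modulo $w$. In particular, (8) is exactly $-I$ if, at the stationary point,
$$G\,(\lambda_1I-C)=I-\tilde w\tilde w^T,\qquad\tilde w=w/\|w\|.\tag{9}$$

### 3.4 Rules Which Attain the Lower Bound

**Theorem 3.** *Let $0<\delta<1$ and $B\ge1$. For either constraint, $\mathcal U_\delta$ is solved with batch size $B$ by*

- *a rule with $n+1$ variables, real Jacobian eigenvalues, and $\Delta\le2/(\rho^B+\rho^{-B})$;*
- *a rule with $2n+2$ variables and $\Delta\le\rho^B$.*

*Proof.* We use classical Chebyshev preconditioning. Let $T_B$ be the Chebyshev polynomial and $t(a)=(1+\delta-2a)/(1-\delta)$. Define a polynomial $q$ of degree $B-1$ by
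$$a\,q(a)=1-\frac{T_B(t(a))}{T_B(t(0))},$$
and put $G=\lambda^{-1}q(I-C/\lambda)$.

By (8), the eigenvalues of the Jacobian are $-1$ and $-a_jq(a_j)$, where $a_j=1-\lambda_j/\lambda_1\in[\delta,1]$ for $j\ge2$. We have $|t(a_j)|\le1$ and $T_B(t(0))=(\rho^B+\rho^{-B})/2$. This proves the first claim.

Write this rule as $\dot z=F$, put $r=\rho^B$, and add the momentum of Polyak (1964):
$$\dot z=(1+r^2)F+r^2v,\qquad \dot v=(1+r^2)F+(r^2-1)v.$$
The stationary point is $(z^*,0)$. Each eigenvalue $-a$ of the first rule produces two eigenvalues $s$, for which $\xi=s+1$ solves
$$\xi^2-(1+r^2)(1-a)\,\xi+r^2=0.$$
Since $(1+r^2)|1-a|\le2r$, both roots have modulus $r$. ∎

### 3.5 Rules with Equal Speed

**Theorem 4.** *For either constraint, there are rules with batch size $B$ and equal speed in the following cases.*

*(a) For every $B$, on all of $\mathcal U_0$, with*
$$N\le \frac{n^2}{2\lfloor\log_2(B+1)\rfloor}+2n+1.$$

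*(b) For $B\le2n$, on an open subset of full measure in $\mathcal U_0$, with $N\le2n^2/B+6n+1$.*

*(c) For $B\ge n$, on all of $\mathcal U_0$, with $N=2n+1$.*

*In (b) and (c) the Jacobian is $-I$. In (a) this holds for the rows of $w$ and $\lambda$.*

*Proof.* In each case we couple further estimates to (7) and use them to satisfy (9).

**(a) Estimates of block pivots.** Let $b=\lfloor\log_2(B+1)\rfloor$. Split the columns of the identity matrix into at most $b$ consecutive blocks $I_1,I_2,\dots$, each of width at most $\lceil n/b\rceil$. The matrix $H=\lambda I-C+ww^T$ is positive definite at the principal eigenpair.

Introduce one positive definite matrix variable $D_j$ per block. Starting from $G_0=0$, set
$$U_j=(I-G_{j-1}H)\,I_j,\qquad \dot D_j=I_j^THU_j-D_j,\qquad G_j=G_{j-1}+U_jD_j^{-1}U_j^T.$$
These are the formulas of block Gaussian elimination. By induction, the stationary value of $D_j$ is the $j$-th Schur complement, and $G_j$ is the inverse of the leading $j$ blocks of $H$, padded with zeros. We take $G$ to be the last $G_j$. At the stationary point it equals $H^{-1}$, which satisfies (9).

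The same induction gives $\deg U_j\le2^{j-1}-1$ and $\deg G_j\le2^j-2$. All equations thus have degree at most $2^b-1\le B$. The $D_j$ contain at most $n^2/(2b)+n$ independent entries.

Apart from the term $-D_j$, the equation for $D_j$ involves only $w$, $\lambda$, and earlier pivots. Together with (8), this makes the Jacobian block triangular with diagonal blocks $-I$.

**(b) Estimates of block moments.** We use the block Krylov representation of an inverse known from exact linear algebra (Eberly et al., 2007). Put $d=\lceil B/2\rceil$ and $l=\lceil n/d\rceil$. Let $V$ contain the first $l$ unit vectors, and let $K$ contain the first $n$ columns of
$$(V\,|\,CV\,|\cdots|\,C^{d-1}V).$$
For the symmetric matrix with entries $1$ at $|i-j|=l$ and $0$ elsewhere, $K$ is triangular with unit diagonal. So $\det K$ is a nonzero polynomial in $C$. We restrict $\mathcal U_0$ to $\det K\ne0$.

Introduce symmetric $l\times l$ variables with
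$$\dot M_j=V^TC^jV-M_j,\qquad j=1,\dots,2d-1,$$
and put $M_0=I$. Let $H_0$ and $H_1$ be the leading $n\times n$ parts of the block matrices $(M_{i+j})$ and $(M_{i+j+1})$, where $0\le i,j<d$. At the stationary point, $H_0=K^TK$ and $H_1=K^TCK$.

Near this point, the largest eigenvalue $\mu$ of $H_1v=\mu H_0v$ is simple. With the normalization $v^TH_0v=1$, both $\mu$ and $vv^T$ are smooth functions of the state. Define
$$G=K\big(\mu H_0-H_1+H_0vv^TH_0\big)^{-1}K^T.$$
At the stationary point, $Kv=\pm\tilde w$, so $G=(\lambda_1I-C+\tilde w\tilde w^T)^{-1}$. This satisfies (9).

Only the two factors $K$ depend on $C$. All equations therefore have degree at most $2d-1\le B$. The Jacobian is $-I$, and
$$N=n+1+(2d-1)\frac{l(l+1)}2\le n+1+\frac{n^2}d+3n+2d\le\frac{2n^2}B+6n+1.$$

**(c) Estimates of traces.** Introduce $\dot t_j=\operatorname{tr}C^j-t_j$ for $j=1,\dots,n$. Newton's identities assign a monic polynomial to these variables. At the stationary point it is the characteristic polynomial of $C$.

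Near this point it factors as $(x-\mu)h(x)$, where $\mu$ is the simple root with the largest real part. Put $G=q(C)$ with
$$q(x)=\frac{1-h(x)/h(\mu)}{\mu-x},$$
a polynomial of degree $n-2$. At the stationary point, $h(C)/h(\mu)=\tilde w\tilde w^T$, so (9) holds. All degrees are at most $n$, and the Jacobian is $-I$. ∎

## 4 SVD

Consider samples $(y,x)\in\mathbb R^m\times\mathbb R^n$ with $m\ge n$ and cross-covariance $A=\mathbb E\,yx^T$. We use the definitions of Section 2 with the principal right singular vector as the target. The class $\mathcal U_\delta$ now contains the matrices with $\sigma_2<(1-\delta)\sigma_1$ for which this vector is not orthogonal to $e$.

An SVD rule which receives $y=(x^T,0)^T$ is a PCA rule with the same $N$, $B$, and Jacobians. Theorem 1 and its corollary therefore also hold for SVD.

In the other direction, constructions (a) and (c) use only three properties of $C$: it is symmetric, its largest eigenvalue is simple, and a single sample gives an unbiased estimate of it. With the Euclidean constraint, they apply in dimension $m+n$ to
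$$\begin{pmatrix}0&A\\A^T&0\end{pmatrix},$$
whose principal eigenvector contains both principal singular vectors. For square $A$ and fixed $B$, order $n^2$ variables are thus necessary and sufficient for gap-independent speed.

## 5 Discussion

### 5.1 Consequences for Coupled Rules

After multiplication by $2/(1+\delta)$, the PCA rules of Möller (2020) have real Jacobian eigenvalues and the deviation $(1-\delta)/(1+\delta)=2/(\rho+\rho^{-1})$. By Theorem 1, no single-sample rule with real eigenvalues and at most $(n-2)^2/64$ variables does better, whatever its constraint.

In the range of Theorem 1, the convergence factor per sample, $\Delta^{1/B}$, is at least $\rho$. A single-sample rule with momentum already reaches this value. For a rule with $O(n)$ variables, gap-independent speed needs batches of order at least $\sqrt n$, and batches of size $n$ suffice.

Several ingredients of the proofs have precedents. The Borsuk-Ulam theorem is a standard tool against continuous encodings (DeVore et al., 1989). Lemma 2 is a topological counterpart of the use of singular loci to bound decompositions of polynomials (Schmidt, 1985; Kumar, 2019). It is closely related to the connectivity theorem of Kato and Matsumoto (1975). Lemma 3 is a matrix form of the Bernstein-Walsh inequality and plays the role of the gain-margin argument in Ugrinovskii et al. (2023) and Wu et al. (2024).

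### 5.2 Limitations

The bounds on the deviation match exactly, but the bounds on $N$ match in order only for fixed $B$. For equal speed on almost all matrices, a gap remains between $n^2/B^2$ and $n^2/B$. On all of $\mathcal U_0$, our upper bound for $B<n$ gains only a logarithmic factor.

The continuity of the stationary point cannot be dropped from Theorem 1. Without it, one additional variable could hold an index into a countable table of fixed matrices $G$, one of which nearly satisfies (9).

All results are local and concern the averaged equations. We make no claim about basins of attraction, sampling noise, or the arithmetic cost of an update. The rules of Theorem 4 show what is attainable and need not be practical.

## 6 Conclusion

For rules whose stationary point depends continuously on the data, the dependence of the local speed on the eigengap cannot be removed by a fixed batch size and a subquadratic number of estimates. For $NB^2\le(n-2)^2/64$, the deviation from Newton's method is at least $\rho^B$, and $2n+2$ variables attain this value. Larger batches reduce the number of estimates needed for exactly equal speed. The precise rate of this reduction is the main open question.

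## A Zeros of Equivariant Maps on Non-Nilpotent Matrices

We prove Lemma 2. We use the following form of the Borsuk-Ulam theorem (Dold, 1983): if a nontrivial finite group acts freely on the spheres $S^a$ and $S^b$, and there is a continuous equivariant map $S^a\to S^b$, then $a\le b$.

The cone $\mathcal N=\{X:X^{p-1}=0\}$ is a finite union of similarity classes. The class of $X$ has codimension $\sum_{j=1}^{p-1}m_j^2$, where
$$m_j=\dim\ker X^j-\dim\ker X^{j-1}.$$
Since $\sum_jm_j=k$, this codimension is at least $c_0=\lceil k^2/(p-1)\rceil$. A generic complex linear subspace of dimension $c_0$ therefore meets $\mathcal N$ only in $0$. Let $\mathcal S$ be its unit sphere, which has dimension $2c_0-1$.

Put $h(X)=\operatorname{tr}X^p$ and $X'=X+\varepsilon(X^{p-1})^*$. Then $h(\omega X)=h(X)$ and $(\omega X)'=\omega X'$. Uniformly on $\mathcal S$,
$$h(X')-h(X)=\varepsilon p\,\|X^{p-1}\|_F^2+O(\varepsilon^2).$$
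The norm on the right is bounded away from zero on $\mathcal S$. For a sufficiently small fixed $\varepsilon>0$, the numbers $h(X)$ and $h(X')$ thus never vanish together on $\mathcal S$.

Suppose $\Psi$ has no zero. A matrix with $h(X)\ne0$ is not nilpotent, so we can define
$$\tilde\Psi(X)=|h(X)|\,\frac{\Psi(X)}{\|\Psi(X)\|}\quad\text{if }h(X)\ne0,\qquad\tilde\Psi(X)=0\quad\text{otherwise}.$$
This map is continuous on all matrices and equivariant. The pair $(\tilde\Psi(X),\tilde\Psi(X'))$ has no zero on $\mathcal S$. Normalizing it gives an equivariant map $\mathcal S\to S^{2d-1}$.

Both actions are free because $p$ is prime and there are no fixed points. Hence $d\ge c_0\ge k^2/(p-1)$, contrary to the assumption. ∎

## B Eigenvalues of a Laurent Polynomial Matrix

We prove Lemma 3. It suffices to treat $0<\Delta<1$, since a bound with $\Delta=0$ implies the bound for every positive $\Delta$.

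Put $t=(s+1)/\Delta$. In the general case, let $\psi(s)=\max\{0,\ln|t|\}$. In the real case, let $\psi(s)=\ln|t+\sqrt{t^2-1}|$, with the root chosen such that $\psi\ge0$. These are the Green functions of the disc and of the interval. Each is continuous and subharmonic on $\mathbb C$, vanishes on the set which contains the eigenvalues for $|\zeta|=1$, and equals $\ln|s|+O(1)$ at infinity.

Let $\phi(\zeta)$ be the maximum of $\psi$ over the eigenvalues of $J(\zeta)$. This function is continuous for $\zeta\ne0$. Outside a finite set, the eigenvalues are locally holomorphic, so $\phi$ is subharmonic there. Isolated singularities of a subharmonic function which is bounded above are removable (Ransford, 1995, Section 3.6). Thus $\phi$ is subharmonic for all $\zeta\ne0$.

Since $\|J(\zeta)\|=O(|\zeta|^B)$, the function $\phi(\zeta)-B\ln|\zeta|$ is bounded above on $|\zeta|\ge1$. Its singularity at infinity is therefore removable as well. It vanishes on the unit circle, so the maximum principle gives $\phi(\zeta)\le B\ln|\zeta|$ for $|\zeta|\ge1$.

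At the singular point of $J$, zero is an eigenvalue, and hence
$$\psi(0)\le B\ln(1/r).$$
In the general case, $\psi(0)=\ln(1/\Delta)$, which gives $\Delta\ge r^B$. In the real case, $\psi(0)=\operatorname{arcosh}(1/\Delta)$, which gives $\Delta\ge2/(r^B+r^{-B})$. ∎
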